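\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\AVC}{\mathrm{AVC}}
\newcommand{\dHH}{d_{\cH\Delta\cH}}

\title{One Hypothesis Suffices: A Short Proof of the Generalization Bound for Adversarially Robust Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

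\begin{document}
\maketitle

\begin{abstract}
A classifier trained on one domain is often deployed on another, where its inputs may also be attacked. For unsupervised domain adaptation (UDA), \citet{wang2024} bound the adversarial target loss by the empirical source loss, a worst-case combination of domain divergence and ideal joint loss, and a generalization gap. Their proof combines four uniform convergence estimates, based on the VC dimension and the adversarial VC dimension. We give a two-step proof that uses only the triangle inequality and Hoeffding's inequality for a single classifier. Once the source sample is fixed, the events on which the bound fails for different classifiers are nested, so neither a union bound nor uniform convergence is needed. The proof also gives a stronger theorem: it holds for every hypothesis class, the worst-case term is halved, and the gap is $\sqrt{\log(1/\delta)/(2n)}$, with no dependence on either dimension.
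\end{abstract}

\section{Introduction}

In unsupervised domain adaptation (UDA), a learner sees labeled examples from a \emph{source domain} and unlabeled examples from a \emph{target domain}, and is evaluated on the latter. If an adversary can perturb the test inputs, the relevant measure of performance is the \emph{adversarial target loss}. The learner cannot estimate this loss without target labels, so algorithms are designed around upper bounds on it.

The main theorem of \citet[Theorem 3.1]{wang2024} is such a bound, and it underlies their defense DART. Its proof starts from the population. It decomposes the loss over a family of perturbed target distributions and introduces an auxiliary adversarial divergence. It then passes to the samples through four uniform convergence estimates, three from VC theory and one from adversarial VC theory. Finally, it merges two suprema at the cost of a factor of two.

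In this work, we show that these steps can be avoided. The worst-case term in the bound is one random number, shared by all classifiers. Given the source sample, each classifier requires only that this number reach a certain threshold, and it is enough to check the largest threshold. We make two contributions.
\begin{enumerate}
\item \textbf{Short Proof.} We derive the theorem from the triangle inequality on the samples and one binomial tail bound. The argument uses no growth functions, Rademacher averages, perturbed distributions or auxiliary divergences.
\item \textbf{Stronger Bound.} The same argument removes both dimensions from the hypotheses and from the generalization gap, and it saves the factor of two (Theorem~\ref{thm:main}).
\end{enumerate}

\subsection{Related Work}

\paragraph{UDA.}
The decomposition of the target loss into source loss, divergence and ideal joint loss is due to \citet{bendavid2006,bendavid2010}; \citet{mansour2009} treat general losses. The first step of our proof is the triangle inequality argument of \citet{bendavid2010}, applied to two finite samples. The finite-sample bounds in these papers contain VC or Rademacher complexity terms.

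\paragraph{Adversarial Robustness.}
\citet{cullina2018} introduced the adversarial VC dimension, which controls uniform convergence of the adversarial loss, and showed that it can be larger or smaller than the VC dimension. A finite VC dimension alone does not give such convergence \citep{montasser2019}. Our proof does not require it.

\paragraph{Adversarial Robustness in UDA.}
The closest work is \citet{wang2024}, who formulated the bound and gave the only earlier proof of it that we know. \citet{deng2023} and \citet{yang2025} prove robust adaptation bounds with other divergences, both with Rademacher complexity terms. \citet{huang2025} give a population bound in terms of an ideal target classifier. These results are different inequalities from the one studied here.

\paragraph{Two-Sample Arguments.}
Our second step adapts a classical device: choose a worst hypothesis using one sample, then test only that hypothesis on an independent sample. It appears in the symmetrization lemma of \citet{vapnik1971}. Likewise, \citet{bartlett2002} showed, for a single distribution, that the maximal discrepancy between two halves of a sample can replace a complexity term. Our observation is that the bound of \citet{wang2024} already contains a second sample and a term that dominates the discrepancy, so this device proves the whole theorem.

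\section{Problem Setup and Preliminaries}\label{sec:prelim}

We use the setting of \citet{wang2024}. Losses are 0-1 losses unless stated otherwise, and logarithms are natural.

\paragraph{UDA setup.}
Let $\cX\subseteq\mathbb R^d$ and $\cY=\{\pm1\}$, and let $\cH$ be a nonempty class of maps $\cX\to\cY$. The domains $\cD_S$ and $\cD_T$ are distributions on $\cX\times\cY$. The source and target samples are $\cZ_S=\{(x_i^s,y_i^s)\}_{i=1}^{n_s}$ and $\cZ_T=\{(x_i^t,y_i^t)\}_{i=1}^{n}$, and $X_S$ and $X_T$ are their lists of inputs. The target labels appear in the bound but are hidden from the learner. As usual, the two samples are drawn independently of each other; Appendix~\ref{app:dependent} treats dependent samples.

\paragraph{Robustness setup.}
The adversary may replace $x$ by any point of a nonempty set $\cB(x)\subseteq\cX$. We write $\cB(\cZ_T)$ for the set of samples $\tilde\cZ_T=\{(\tilde x_i^t,y_i^t)\}_{i=1}^n$ with $\tilde x_i^t\in\cB(x_i^t)$ for all $i$, and $\tilde X_T$ for the inputs of $\tilde\cZ_T$. The standard and adversarial losses are
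\[
L(h;\cD):=\E_{(x,y)\sim\cD}\,\mathbf 1[h(x)\ne y],
\qquad
L_\adv(h;\cD):=\E_{(x,y)\sim\cD}\max_{\tilde x\in\cB(x)}\mathbf 1[h(\tilde x)\ne y].
\]
A sample in place of $\cD$ means an average over that sample. We follow the usual convention, implicit in \citet{wang2024}, that the classifiers and the suprema that occur are measurable.

\subsection{Standard UDA Theory}

The bound is stated in terms of the empirical versions of two quantities of \citet{bendavid2010}.

\begin{definition}[$\cH\Delta\cH$-divergence and ideal joint loss]\label{def:div}
For a list $X$ of inputs, let $\rho_X(h,h')$ be the fraction of its entries on which $h$ and $h'$ disagree. Define
\begin{align*}
\dHH(X_S,X_T)&:=2\max_{h,h'\in\cH}\big|\rho_{X_S}(h,h')-\rho_{X_T}(h,h')\big|,\\
\gamma(\cZ_S,\cZ_T)&:=\min_{h^*\in\cH}\big[L(h^*;\cZ_S)+L(h^*;\cZ_T)\big].
\end{align*}
\end{definition}

Both extrema are attained, because the expressions take finitely many values. These are the definitions used in the proof of \citet[Appendix A]{wang2024}. Their theorem also displays a formula for computing $\dHH$, which we discuss in Appendix~\ref{app:formula}.

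We need only one standard fact, whose short proof is recalled in Appendix~\ref{app:proof}.

\begin{theorem}[\citealp{hoeffding1963}]\label{thm:hoeffding}
If $\xi_1,\dots,\xi_n$ are i.i.d.\ with values in $[0,1]$ and mean $p$, then $\Pr[\frac1n\sum_i\xi_i<p-\epsilon]\le e^{-2n\epsilon^2}$ for all $\epsilon>0$.
\end{theorem}

\section{Adversarially Robust UDA Theory}\label{sec:theory}

We now state our result and deduce the theorem of \citet{wang2024} from it. The proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $\cH$ be any hypothesis class and let $\cZ_S$ be any labeled sample, fixed or random. Let $\cZ_T$ consist of $n$ i.i.d.\ draws from $\cD_T$, independent of $\cZ_S$, and put
\[
M:=\sup_{\tilde\cZ_T\in\cB(\cZ_T)}\Big[\tfrac12\,\dHH(X_S,\tilde X_T)+\gamma(\cZ_S,\tilde\cZ_T)\Big].
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\cH$ simultaneously satisfy
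\begin{equation}\label{eq:main}
L_\adv(h;\cD_T)\le L(h;\cZ_S)+M+\epsilon,
\qquad\text{where }\ \epsilon=\sqrt{\frac{\log(1/\delta)}{2n}}.
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 3.1 of \citealp{wang2024}]\label{cor:dart}
Suppose that $\cH$ has finite VC dimension $\VC(\cH)$ and finite adversarial VC dimension $\AVC(\cH)$, and that $\cZ_S$ and $\cZ_T$ are i.i.d.\ samples of size $n$ from $\cD_S$ and $\cD_T$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\cH$ satisfy
\begin{align*}
L_\adv(h;\cD_T)\le{}& L(h;\cZ_S)+\sup_{\tilde\cZ_T\in\cB(\cZ_T)}\Big[\dHH(X_S,\tilde X_T)+2\gamma(\cZ_S,\tilde\cZ_T)\Big]\\
&+\mathcal O\Bigg(\sqrt{\frac{\max\{\VC(\cH),\AVC(\cH)\}\log n+\log(1/\delta)}{n}}\Bigg).
\end{align*}
\end{corollary}

Indeed, the supremum in the corollary equals $2M\ge M$, and the square root is at least $\epsilon$. Theorem~\ref{thm:main} also covers samples of different sizes.

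The absence of a dimension in \eqref{eq:main} does not mean that rich classes generalize. The capacity of $\cH$ is already paid for in $M$. For example, if $\cH$ shatters the pooled inputs of $X_S$ and some $\tilde X_T$, and these inputs are distinct, then $M\ge1$ and the bound is trivial. The theorem says that a second payment, in $\epsilon$, is unnecessary. The proof relies on $M$ being the same for all $h$, and on $\cH$ being chosen without looking at $\cZ_T$. It makes no claim about divergences that depend on $h$, such as that of \citet{yang2025}.

The one tool we use is itself a special case of the result. If $\cH=\{h\}$ and $L(h;\cZ_S)=0$, then $M=L_\adv(h;\cZ_T)$, and \eqref{eq:main} is Hoeffding's inequality for a binomial variable.

\section{Conclusion}

We proved the robust adaptation bound of \citet{wang2024} from the triangle inequality and a tail bound for one classifier. The resulting bound is sharper and holds for every hypothesis class. It would be interesting to know which adaptation bounds with hypothesis-dependent divergences admit a similar treatment.

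\appendix
\begin{center}
\Large Supplementary Material
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\emph{Step 1: the triangle inequality on the samples.}
Fix both samples and $h\in\cH$. For each $i$, choose $\tilde x_i^t\in\cB(x_i^t)$, with $h(\tilde x_i^t)\ne y_i^t$ if possible. The resulting sample satisfies $L(h;\tilde\cZ_T)=L_\adv(h;\cZ_T)$. Let $h^*$ attain $\gamma(\cZ_S,\tilde\cZ_T)$. Then
\begin{align}
L_\adv(h;\cZ_T)
&\le \rho_{\tilde X_T}(h,h^*)+L(h^*;\tilde\cZ_T)\notag\\
&\le \rho_{X_S}(h,h^*)+\tfrac12\dHH(X_S,\tilde X_T)+L(h^*;\tilde\cZ_T)\notag\\
&\le L(h;\cZ_S)+L(h^*;\cZ_S)+\tfrac12\dHH(X_S,\tilde X_T)+L(h^*;\tilde\cZ_T)\notag\\
&\le L(h;\cZ_S)+M.\label{eq:sample}
\end{align}
The first and third lines use the triangle inequality for $\mathbf 1[\,\cdot\ne\cdot\,]$. The second and fourth use the definitions of $\dHH$ and $M$.

\medskip
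\emph{Step 2: the failure events are nested.}
Condition on $\cZ_S$. By independence, $\cZ_T$ is still an i.i.d.\ sample from $\cD_T$, and each
\[
t_h:=L_\adv(h;\cD_T)-L(h;\cZ_S)-\epsilon
\]
is now a constant. The bound \eqref{eq:main} fails for $h$ exactly when $M<t_h$. For a fixed $h$, the quantity $L_\adv(h;\cZ_T)$ is an average of $n$ i.i.d.\ Bernoulli variables with mean $L_\adv(h;\cD_T)$. Hence \eqref{eq:sample} and Theorem~\ref{thm:hoeffding} give
\[
\Pr[M<t_h]\le\Pr\big[L_\adv(h;\cZ_T)<L_\adv(h;\cD_T)-\epsilon\big]\le e^{-2n\epsilon^2}=\delta.
\]
Choose $h_1,h_2,\ldots\in\cH$ such that $t_{h_k}$ is nondecreasing and tends to $\sup_h t_h$. The events $\{M<t_{h_k}\}$ increase to $\{M<\sup_h t_h\}$, so
\[
\Pr\big[\text{\eqref{eq:main} fails for some }h\big]
=\Pr\Big[M<\sup_h t_h\Big]
=\lim_{k\to\infty}\Pr[M<t_{h_k}]\le\delta.
\]
Averaging over $\cZ_S$ completes the proof.
\end{proof}

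For completeness, here is the standard proof of Theorem~\ref{thm:hoeffding}. The function $\psi(\lambda)=\log\E e^{\lambda(p-\xi_1)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\xi_1$ under an exponentially tilted law on $[0,1]$, and is therefore at most $1/4$. Thus $\psi(\lambda)\le\lambda^2/8$, and for $\lambda>0$ Markov's inequality bounds the probability by $e^{-n\lambda\epsilon+n\lambda^2/8}$. Take $\lambda=4\epsilon$.

\section{Discussion of the Assumptions}

Nothing in this appendix is needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:dart}.

\subsection{Computing the divergence}\label{app:formula}

Equation (3) of \citet{wang2024} expresses the empirical divergence through the error of the best domain classifier. In our notation, its right-hand side is
\[
d':=2\Big(1-\min_{h,h'\in\cH}\big[1-\rho_{X_S}(h,h')+\rho_{X_T}(h,h')\big]\Big)
=2\max_{h,h'\in\cH}\big[\rho_{X_S}(h,h')-\rho_{X_T}(h,h')\big].
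\]
If $\cH$ is closed under negation, replacing $h'$ by $-h'$ changes the sign of the last bracket. Then $d'=\dHH$, and our results hold with either expression. This is the symmetry assumption under which \citet[Lemma 2]{bendavid2010} give the formula.

For general classes, Corollary~\ref{cor:dart} must be read with Definition~\ref{def:div}, as in its original proof, because it is false with $d'$. To see this, let $\cX=\{a,b\}$ and $\cB(x)=\{x\}$, and let $\cD_S$ and $\cD_T$ be point masses at $(a,+1)$ and $(b,+1)$. Let $\cH$ consist of the constant $+1$ and the classifier $h$ with $h(a)=+1$ and $h(b)=-1$. For every $n$, we have $d'=\gamma=L(h;\cZ_S)=0$, whereas $L_\adv(h;\cD_T)=1$.

\subsection{Other losses}

\citet{wang2024} note that their theorem extends to symmetric losses obeying the triangle inequality. Theorem~\ref{thm:main} holds for any label set $\cY$ and any such loss $\ell:\cY\times\cY\to[0,1]$. Replace $\mathbf 1[\,\cdot\ne\cdot\,]$ by $\ell$ in $L$, $L_\adv$ and $\rho$, and replace maxima and minima by suprema and infima. In Step 1, choose each $\tilde x_i^t$, and then $h^*$, within $\tau$ of optimal. This gives \eqref{eq:sample} with an additional $2\tau$, and we let $\tau\to0$. Step 2 applies as written, with $[0,1]$-valued variables in place of Bernoulli variables.

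\subsection{Dependent samples}\label{app:dependent}

Independence between the two samples cannot simply be dropped from Theorem~\ref{thm:main}. Let both domains have uniform inputs on $[0,1]$ and label $+1$, let $\cB(x)=\{x\}$, and take $\cZ_S=\cZ_T$. Let $\cH$ consist of the classifiers that equal $+1$ on a finite set and $-1$ elsewhere. Then $M=0$, but some $h$ has $L(h;\cZ_S)=0$ and $L_\adv(h;\cD_T)=1$.

The bound of Corollary~\ref{cor:dart} does survive arbitrary dependence, still without the adversarial VC dimension. For this extension only, we use the classical VC inequality together with Sauer's lemma \citep[Chapters 12 and 13]{devroye1996}: if $V=\VC(\cH)<\infty$ and $\cZ$ consists of $n$ i.i.d.\ draws from $\cD$, then for $u>0$,
\begin{equation}\label{eq:vc}
\Pr\Big[\sup_{h\in\cH}|L(h;\cD)-L(h;\cZ)|>u\Big]\le 8(n+1)^V e^{-nu^2/32}.
\end{equation}

\begin{proposition}
Let $\cZ_S$ and $\cZ_T$ be i.i.d.\ samples of size $n$ from $\cD_S$ and $\cD_T$, with any dependence between the two, and let $V=\VC(\cH)<\infty$. With probability at least $1-\delta$, the bound \eqref{eq:main} holds for all $h\in\cH$ with $\epsilon$ replaced by $2\eta+u$, where
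\[
\eta=\sqrt{\frac{\log(3/\delta)}{2n}},
\qquad
u=\sqrt{\frac{32\big(V\log(n+1)+\log(24/\delta)\big)}{n}}.
\]
\end{proposition}

\begin{proof}
Use the constants $t_h:=L_\adv(h;\cD_T)-L(h;\cD_S)-2\eta$. Inequality \eqref{eq:sample} is deterministic, so $M<t_h$ implies
\[
L_\adv(h;\cZ_T)<L_\adv(h;\cD_T)-\eta
\qquad\text{or}\qquad
1-L(h;\cZ_S)<1-L(h;\cD_S)-\eta.
\]
Each event has probability at most $\delta/3$ by Theorem~\ref{thm:hoeffding}. The events $\{M<t_h\}$ are nested as in Step 2, so with probability at least $1-2\delta/3$ we have $L_\adv(h;\cD_T)\le L(h;\cD_S)+M+2\eta$ for all $h$. By \eqref{eq:vc}, with probability at least $1-\delta/3$ we have $L(h;\cD_S)\le L(h;\cZ_S)+u$ for all $h$. The claim holds on the intersection of these two events.
\end{proof}

\end{document}
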